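# Cycles in Binary Matroids That Exclude a Cographic Single-Crossing Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a fixed graph that can be drawn in the plane with at most one crossing. We show that the maximum weight cycle problem can be solved in polynomial time for all binary matroids without an $M(H)^*$ minor. For $H=K_5$ this removes the hypothesis on Fano minors from a theorem of Grötschel and Truemper. We also show that each such matroid has a coextension of linear size whose cycle polytope is given by the odd cocircuit inequalities and by inequalities with boundedly many variables. Both results rest on a decomposition of these matroids into graphic matroids and matroids of bounded branch-width.

## 1. Introduction

Let $M$ be a binary matroid on a set $E$. Its *cycles* are the disjoint unions of circuits, and its *cycle polytope* $P(M)$ is the convex hull of their incidence vectors. Given $c\in\mathbb Q^E$, the *cycle problem* asks for

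$$\max\{c(C)\mid C\text{ is a cycle of }M\}.\tag{1.1}$$

It includes the max-cut problem and maximum likelihood decoding of binary linear codes. The standard relaxation $Q(M)$ of $P(M)$ consists of the points of $[0,1]^E$ that satisfy the *odd cocircuit inequalities*

$$\sum_{e\in F}(1-x_e)+\sum_{e\in D\setminus F}x_e\ge 1\qquad(D\text{ a cocircuit},\ F\subseteq D,\ |F|\text{ odd}).\tag{1.2}$$

We have $P(M)=Q(M)$ exactly when $M$ has no $F_7^*$, $M(K_5)^*$, or $R_{10}$ minor. Barahona and Grötschel [2] derived this from work of Seymour [22], and Grötschel and Truemper [9] proved it by decomposition. The latter paper also solves (1.1) in polynomial time when $M$ excludes $M(K_5)^*$ and at least one of $F_7,F_7^*$. The Fano hypothesis is what makes Seymour's decomposition of regular matroids [21] available. Kashyap [11] carried this method over to codes.

For cographic matroids more is known. Call a graph *single-crossing* if it has a plane drawing with at most one crossing; $K_5$ and $K_{3,3}$ are examples. Robertson and Seymour [20] decomposed the graphs that exclude such a minor, and Kamiński [10] solved the max-cut problem for them. Cut polytopes of graphs without a $K_{3,3}$ minor are treated in [4].

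Among general binary matroids, the internally 4-connected ones without an $M(K_{3,3})$ minor and those without an $M(K_5\backslash e)$ minor were determined in [15] and [14]. Fang, Shao, and Wu [6] solve (1.1) when a nearly graphic representation is supplied. We know of no earlier polynomial algorithm for all binary matroids without an $M(K_5)^*$ minor.

We drop the exclusion of $F_7$, $F_7^*$, and $R_{10}$, and replace $K_5$ by an arbitrary single-crossing graph.

**(1.3) Theorem.** *For every single-crossing graph $H$ there is a constant $d$ such that the following holds for binary matroids $M$ without an $M(H)^*$ minor.*

(a) *A deterministic combinatorial algorithm solves (1.1) in polynomial time for every $c\in\mathbb Q^E$. The degree of the polynomial does not depend on $H$.*

(b) *One can find in polynomial time a binary matroid $M^+$ on a set $E^+\supseteq E$, with $|E^+|\le d|E|$ and $M^+/(E^+\setminus E)=M$, such that $P(M^+)$ is obtained from $Q(M^+)$ by adding at most $d|E|$ inequalities with at most $d$ variables each. The polytope $P(M)$ is the projection of $P(M^+)$ onto $\mathbb R^E$.*

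The graph $H$ cannot be arbitrary. For $H=K_6$ the problem is $\mathcal{NP}$-hard, since max-cut is hard for planar graphs with one added vertex [1].

Our tool is the following theorem. Its cographic case follows from [20], and the case $H=K_{3,3}$ follows from [15].

**(1.4) Theorem.** *For every single-crossing graph $H$ there is a constant $w$ such that every vertically 4-connected binary matroid without an $M(H)^*$ minor is graphic or has branch-width at most $w$.*

The proof uses Seymour's theorem on circuits through three elements [23] and the grid theorems of [7, 13, 18]. It does not use the general structure theory for matroid minors outlined in [8].

Section 2 treats separations of small order, and Section 3 treats single-element extensions of graphic matroids. Theorem (1.4) is proved in Section 4. Sections 5 and 6 prove parts (b) and (a) of Theorem (1.3). For standard matroid theory, including Whitney's 2-isomorphism theorem and Tutte's linking theorem, see [17]. Algorithms receive $M$ as a matrix over $GF(2)$.

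## 2. Splits of Binary Matroids

We regard $E$ as a family of vectors over $GF(2)$, and write $\langle X\rangle$ and $\sum X$ for the span and the sum of $X\subseteq E$. Contracting $J$ means passing to the quotient by $\langle J\rangle$. In Sections 2–4, loops and parallel elements are suppressed whenever they arise.

Let $\mathcal E(V)$ be the space of even subsets of a set $V$. An edge of a graph $G$ is a vector of $\mathcal E(V(G))$. For $T\in\mathcal E(V(G))$, the *graft* $M(G,T)$ consists of the edges of $G$ and the vector $T$; see [21].

A partition $(X,Y)$ of $E$ has *guts* $\Gamma=\langle X\rangle\cap\langle Y\rangle$ and *order* $\dim\Gamma$. It is a *split* if neither side spans $M$, or equivalently if each side contains a cocircuit. Its *parts* are the matroids $X\cup\Gamma$ and $Y\cup\Gamma$. A matroid is *vertically $(j+2)$-connected* if it has no split of order at most $j$. For a connected graph $G$ on at least five vertices, $M(G)$ is vertically 4-connected exactly when $G$ is 4-connected.

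**(2.1) Lemma.** *Let $M$ be simple and vertically 4-connected, of rank $r\ge4$. Then $M$ is 3-connected and internally 4-connected, every cocircuit has rank at least four, and every $M\backslash e$ is vertically 3-connected. Adding vectors of $\langle E\rangle$ preserves vertical 4-connectivity.*

*Proof.* In a partition of order $j\le2$ one side spans. The other side then has rank $j$ and at most $2^j-1$ elements, which gives the first assertion. A cocircuit of rank at most three is a side of a split of order at most two. A split of $M\backslash e$ of order at most one has a side of rank at most $r-2$, and adding $e$ to that side gives a split of $M$ of order at most two. Finally, a split of an extension within $\langle E\rangle$ restricts to a split of $M$ of no larger order. ∎

For $k\ge3$, let $\Phi_k$ be the graft formed by the $k\times k$ grid and the set of its four corners.

**(2.2) Lemma.** *For each single-crossing graph $H$, the matroid $M(H)^*$ is a minor of some $\Phi_k$. Each $\Phi_k$ is a minor of $M(H)^*$ for some single-crossing graph $H$.*

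*Proof.* Form $N_k$ from the $(k-1)\times(k-1)$ grid by adding a vertex $u$ joined to the top and bottom rows, a vertex $v$ joined to the left and right columns, and the edge $uv$. Under planar duality, the cuts of $N_k$ are the cycles of $\Phi_k$, with $uv$ corresponding to the set of corners. Hence $\Phi_k=M(N_k)^*$. Splitting each of $u,v$ into two adjacent vertices, one for each side of the grid, gives a single-crossing graph. This proves the second statement.

For the first, we may assume that $H$ has a crossing. Subdivide each of the two crossing edges twice and remove the two middle edges. The result is a plane graph with four new vertices on one face. Drawing it on a fine grid exhibits it as a minor in which these four vertices meet the four sides of the grid in order. The vertices $u,v$ restore the removed connections, so $H$ is a minor of $N_k$ for large $k$. ∎

We fix $k\ge3$, and call a binary matroid *admissible* if it has no $\Phi_k$ minor. By Lemma (2.2), it suffices to prove our theorems for admissible matroids.

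**(2.3) Lemma.** *Let $M$ be vertically 3-connected, let $(X,Y)$ be a split of order two with guts $\Gamma$, and let $D\subseteq X$ be a cocircuit. There is $J\subseteq X\setminus D$ with $\langle J\rangle\cap\langle Y\rangle=0$ such that $\langle X\rangle/\langle J\rangle$ has a basis $y_1,y_2,y_3\in D$ whose pairwise sums are the nonzero vectors of $\Gamma$.*

*Proof.* Every partition separating $D$ from $Y$ is a split, so it has order at least two. By Tutte's linking theorem there is $J\subseteq X\setminus D$ such that the spans of $D$ and $Y$ in $M/J$ meet in dimension two. This intersection lies in the image of $\Gamma$. Hence $\langle J\rangle\cap\Gamma=0$ and $\Gamma\subseteq\langle D\cup J\rangle$.

Enlarge $J$ to a maximal subset of $X\setminus D$ with $\langle J\rangle\cap\Gamma=0$. Then $\langle J\rangle\cap\langle Y\rangle=0$, and the hyperplane $\langle E\setminus D\rangle$ meets $\langle X\rangle$ in $\langle X\setminus D\rangle+\Gamma=\langle J\rangle+\Gamma$. Modulo $\langle J\rangle$, the set $D$ therefore lies in one nontrivial coset of $\Gamma$ and spans a space of dimension three. Any basis of this space chosen from $D$ will do. ∎

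**(2.4) Lemma.** *Let $(X,Y)$ be a split of $M$ of order at most two.*

(a) *If $M$ is admissible and has no split of smaller order, then both parts are admissible.*

(b) *If $M$ has a simple vertically 4-connected minor $N$, then one of the parts has an $N$ minor.*

*Proof.* (a) Consider $Y\cup\Gamma$. For order zero it is a restriction of $M$. For order one it is a minor: take a minimal subset of $X$ that spans $\Gamma$ and contract all but one of its elements.

For order two, apply Lemma (2.3) and contract $J$ and one $y_i$. This shows that $Y$ together with any two nonzero vectors of $\Gamma$ is a minor of $M$. Now $\Phi_k$ has no circuit of size at most three. So if it is obtained from $Y\cup\Gamma$ by contracting an independent set and deleting elements, one of the three nonzero vectors of $\Gamma$ is deleted. Then $\Phi_k$ would be a minor of $M$.

(b) Write $N=M/C\backslash D$ with $D$ coindependent, and let $\pi$ be the quotient map by $\langle C\rangle$. The induced partition of $N$ has order at most two, so we may assume that $\pi\langle Y\rangle=\pi\langle E\rangle$. The kernel of $\pi$ on $\langle Y\rangle$ is spanned by $C\cap Y$ and $\langle C\cap X\rangle\cap\Gamma$. Thus $\pi(Y\cup\Gamma)$ is a contraction of $Y\cup\Gamma$. Every $x\in X$ lies in $\langle Y\rangle+\langle C\cap X\rangle$, so $\pi(x)\in\pi(\Gamma)$. Hence $\pi(Y\cup\Gamma)$ contains $N$. ∎

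**(2.5) Lemma.** *Let $L$ be admissible and vertically 3-connected, with a simple vertically 4-connected minor $N$ of rank at least four. There are a subspace $U\subseteq\langle E(L)\rangle$ and a partition of $E(L)\setminus U$ into sets $X_1,\dots,X_p$, called cells, such that*

(i) *the images of the spaces $\langle X_i\rangle$ modulo $U$ form a direct sum;*

(ii) *$(X_i,E(L)\setminus X_i)$ is a split of order two with guts $\Gamma_i=\langle X_i\rangle\cap U$;*

(iii) *the torso $(E(L)\cap U)\cup\Gamma_1\cup\dots\cup\Gamma_p$ spans $U$, is admissible, and has an $N$ minor;*

(iv) *the torso is vertically 4-connected.*

*Proof.* The whole space, with no cells, satisfies (i)–(iii). Choose $U$ minimal subject to these conditions. Suppose the torso has a split of order at most two, and take one of minimum order, say $(X,Y)$ with guts $\Gamma$. By Lemma (2.4) we may assume that $Y\cup\Gamma$ is admissible and has an $N$ minor. Put $U'=\langle Y\rangle$.

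Each $\Gamma_i$ has two nonzero vectors on the same side, so it lies in $U'$ or in $\langle X\rangle$. Keep the cells with $\Gamma_i\subseteq U'$, and collect all other elements of $E(L)\setminus U'$ in a set $X'$. This set is nonempty, because by (i) the space $U'$ and the kept cells do not span $U$.

The set $X'$ is spanned by $X$ and the discarded cells. By (i), its span therefore meets the span of $U'$ and the kept cells only within $\Gamma$. This gives (i) for the new cells. It also shows that $(X',E(L)\setminus X')$ is a split with guts inside $\Gamma$. Since $L$ is vertically 3-connected, its guts are $\Gamma$ and $\dim\Gamma=2$, so (ii) holds. The new torso is $Y\cup\Gamma$, contrary to the choice of $U$. ∎

## 3. Admissible Grafts

A *separation* of a graph $G$ is a pair $(A,B)$ with $A\cup B=V(G)$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$.

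Suppose an $n\times n$ grid minor of $G$ is given by its branch sets. For a separation of order less than $n$, exactly one of $A\setminus B$ and $B\setminus A$ contains all branch sets of some row. We call $(A,B)$ *oriented* if $B\setminus A$ does. The oriented separations define a tangle of order $n$ [19]. For this tangle, the theorem of Marx, Seymour, and Wollan [13, 1.2] reads as follows, after transposing the grid in its conclusion.

**(3.1) Theorem.** *Let $1\le s\le g$, and let $n$ be sufficiently large in terms of $s$ and $g$. Let $S$ be a set of $s$ vertices such that no oriented separation $(A,B)$ of order less than $s$ has $S\subseteq A$. Then $G$ has a $g\times g$ grid minor in which each of the first $s$ branch sets of the first row meets $S$, and no column lies in $A$ for an oriented separation $(A,B)$ of order less than $g$.*

Put $g=k+50$ and fix $n\ge\max\{g,100\}$ large enough for all $s\le48$. For $T\subseteq V(G)$, let $\rho(G,T)$ be the least order of an oriented separation $(A,B)$ with $T\subseteq A$, or $\infty$ if there is none. A separation attaining this minimum is *tight* for $T$.

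**(3.2) Lemma.** *Let $(A,B)$ have order at most $48$ and be tight for some set. If $q\subseteq A\cap B$ is even and $|q|\ge4$, then $M(G[B],q)$ is not admissible.*

*Proof.* Put $S=A\cap B$. If $(A',B')$ is oriented, has order less than $|S|$, and satisfies $S\subseteq A'$, then $(A\cup A',B\cap B')$ is oriented and its separator lies in $A'\cap B'$. This contradicts tightness, so Theorem (3.1) applies.

In the resulting grid, $|S|$ branch sets contain exactly one vertex of $S$ each. Each of them meets $B$ in a connected set. The union of the other branch sets is connected, avoids $S$, and contains a column, so it lies in $B\setminus A$. Working in $G[B]$, merge each branch set that meets $S$ with the one below it, and discard the rest of the first row. We obtain a $(g-1)\times g$ grid in which the members of $q$ occupy distinct vertices among the first $48$ of the top row.

Contract the top row from the fourth of these vertices to the last. This identifies an odd number of them, so four terminals remain. Four disjoint paths link the terminals to the corners of the subgrid on rows and columns $50,\dots,49+k$, and avoid that subgrid otherwise. Contracting these paths yields $\Phi_k$. ∎

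**(3.3) Lemma.** *There is a constant $h$ with the following property. If $G$ is 2-connected, has tree-width at least $h$, and $M(G,T)$ is admissible, then $\rho(G,T)\le12$ for some $n\times n$ grid minor of $G$.*

*Proof.* By [18], for large $h$ the graph has a grid minor with $n$ rows and $n2^n$ columns. We may assume that its branch sets cover $V(G)$. Call a vertex set *odd* or *even* according to the parity of its intersection with $T$.

For $0\le j\le n2^n$, record for each row the parity of the union of its first $j$ branch sets. Some vector is recorded at $n+1$ indices $j_0<\dots<j_n$. In each row, merge the branch sets between consecutive indices. This gives an $n\times n$ grid minor with even branch sets. Add the leftover columns on the left to one adjacent branch set, and those on the right to another. The branch sets now cover $V(G)$, and at most two are odd. Suppose that $\rho(G,T)\ge13$ for this minor.

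*Step 1: we may assume that $\rho(G,T)\le14$.* If a branch set has more than one vertex, it contains an edge whose contraction preserves 2-connectivity. Otherwise the ends of each of its edges $uv$ separate $G$. As the other branch sets have connected union, some component $K$ of $G-\{u,v\}$ lies within the branch set. Choose $uv$ and $K$ with $K$ minimal, and let $u'\in K$ be adjacent to $u$. Since $G-K-u$ is connected, $G-\{u,u'\}$ has a component inside $K-u'$, a contradiction.

Contract such edges until all branch sets are single vertices, replacing $T$ by its image modulo two at each step. At the end $|T|\le2$, so $\rho\le2$. Consider the last step at which $\rho$ drops from at least $13$ to at most $12$, and let $uv$ be the contracted edge. Take the preimage of a tight separation and add $u,v$ to its first side. This shows that $\rho\le14$ before the step. We replace $(G,T)$ by the graft at that moment.

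*Step 2: we find four odd sets.* Let $(A,B)$ be tight for $T$, with $S=A\cap B$ and $s=|S|\in\{13,14\}$. By tightness and Menger's theorem, $G[A]$ has $s$ disjoint paths from $T$ to $S$. Extend them to a partition of $A$ into $s$ connected classes. Each class meets $T$ and contains exactly one vertex of $S$, its *root*.

Let $R$ be an even class with root $r$. Add to $G[R]$ a vertex $o$ adjacent to $r$ and to all vertices that have a neighbor outside $R$. This graph is 2-connected. It therefore has a vertex ordering from $r$ to $o$ whose initial and final segments are all connected [12]. Let $R'$ be the shortest initial segment that meets $T$. It is odd, so $G[R\setminus R']$ has an odd component $K$.

The set $R\setminus K$ is connected. Moreover $K$ is adjacent to $o$ and lies in $A\setminus B$, so $K$ has a neighbor in another class. Call that class the *target* of $R$. Moving $K$ to the target makes $R$ odd and keeps all classes connected.

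If fewer than four classes are odd, then at least ten are even. The graph joining each even class to its target has an orientation with outdegrees at most one, so it is 3-colorable. Hence there are four even classes none of which is the target of another. Performing their four moves makes all four odd.

In either case, contract every class to its root. The result contains $M(G[B],q)$ with $q\subseteq S$ and $|q|\ge4$, contrary to Lemma (3.2). ∎

## 4. The Decomposition Theorem

We need the following result of Seymour [23].

**(4.1) Theorem.** *Any three elements of a 3-connected, internally 4-connected binary matroid lie in a common circuit, unless they form a cocircuit, or the matroid is graphic and they are edges with a common end.*

**(4.2) Lemma.** *Let $M$ be vertically 4-connected and not graphic, and suppose $\mathcal E(B)\subseteq\langle E\rangle$ with $|B|\ge5$. Then some $I\subseteq E$ is a circuit modulo $\mathcal E(B)$ whose sum $q\in\mathcal E(B)$ satisfies $|q|\ge4$. Consequently $M(G,q)$ is a minor of $M$ for every graph $G$ on $B$ whose edges belong to $E$.*

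*Proof.* Add to $M$ all edges of the complete graph $K_B$. By Lemma (2.1) and Theorem (4.1), some circuit $C$ of the extension contains three edges of $K_B$ at one vertex. The set $C\setminus E(K_B)$ is a disjoint union of circuits modulo $\mathcal E(B)$. Replacing each of these by its sum turns $C$ into a minimal dependent family in $\mathcal E(B)$. If all the sums had size at most two, this family would be a circuit of a graph with three edges at one vertex, which is impossible.

For the last assertion, contract all but one element of $I$. This leaves $\mathcal E(B)$ intact and turns the remaining element into $q$. ∎

**(4.3) Lemma.** *Let $M$ be admissible and vertically 4-connected, and let $e\in E$. Suppose that $M\backslash e$ has a subspace $U$ and cells satisfying (i) and (ii) of Lemma (2.5). Suppose also that $U=\mathcal E(V(G))$ and the torso is $M(G)$, where $G$ is 4-connected and has tree-width at least $3h+2$. Then $M$ is graphic.*

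*Proof.* For a cell $X_i$, put $R_i=E\setminus(X_i\cup\{e\})$. Then $U\subseteq\langle R_i\rangle$. Also $e\notin\langle R_i\rangle$, since otherwise $X_i$ would be a side of a split of $M$ of order two. So some hyperplane of $M\backslash e$ contains $R_i$ and does not span $e$. Let $D_i\subseteq X_i$ be the complementary cocircuit.

Apply Lemma (2.3) to each pair $X_i,D_i$ in $M\backslash e$. Contract all the resulting sets $J_i$ and keep only the three selected elements of each cell. By (i), the space $U$ stays intact and each cell contributes one new dimension. The nonzero vectors of $\Gamma_i$ form a triangle of $G$, and the selected elements become edges joining this triangle to a new vertex $x_i$.

Thus $M$ has a minor $M(\hat G,T)$, where $\hat G$ consists of these new edges and the elements of $E\setminus\{e\}$ in $U$, and $T$ is the image of $e$. The linear functional defining $D_i$ becomes the coordinate of $x_i$. Its value on $e$ is one, so every $x_i$ belongs to $T$.

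The graph $\hat G$ is 2-connected, because $G$ remains connected after deleting a vertex or the edges of a triangle. Replacing each $x_i$ by its three neighbors in a tree-decomposition of $\hat G$ gives one of $G$. Hence $\hat G$ has tree-width at least $h$, and Lemma (3.3) provides a grid minor with $\rho(\hat G,T)\le12$.

Let $T^+$ consist of $T$ and the neighbors of all $x_i$. In a separation tight for $T$, only those $x_i$ in the separator can have neighbors outside the first side. So $\rho(\hat G,T^+)\le12+3\cdot12=48$. Let $(A,B)$ be tight for $T^+$. No $x_i$ lies in $B$, since it could otherwise be removed from $B$. Thus $B\subseteq V(G)$. Put

$$W=\mathcal E(A\cap V(G))+\sum_i\langle X_i\rangle .$$

As $T^+\subseteq A$, the space $W$ contains $e$, and indeed every element of $M$ that is not an edge of $\hat G[B]$. By (i) and (ii), $W\cap U=\mathcal E(A\cap V(G))$.

Suppose $M$ is not graphic, and take $I$ and $q$ from Lemma (4.2). The set $I$ contains no edge of $\hat G[B]$, so $q\in W\cap\mathcal E(B)=\mathcal E(A\cap B)$. The minor $M(\hat G[B],q)$ of $M$ now contradicts Lemma (3.2). ∎

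**(4.4) Corollary.** *Let $M$ be admissible and vertically 4-connected. If $M$ has a restriction $M(G)$, where $G$ is 4-connected and has tree-width at least $3h+2$, then $M$ is graphic.*

*Proof.* Otherwise Lemma (4.2) gives a minor $M(G,q)$ with $|q|\ge4$. It is vertically 4-connected by Lemma (2.1), and hence graphic by Lemma (4.3) applied with no cells. By Whitney's theorem its graph is $G$ with one added edge, so $|q|=2$, a contradiction. ∎

We next define a planar graph $\Omega$ on which to base an induction. Let $m=\max\{k2^k,3h+3\}$. A *band* has vertex set $\mathbb Z_m\times\{1,\dots,m\}$ and the edges

$$(i,j)(i,j+1)\ \text{ and }\ (i,j)(i+1,j+1)\quad(j<m),\qquad (i,j)(i+1,j)\quad(j=1,m).$$

Call the paths with constant $i$ *meridians*, and those with constant $i-j$ *diagonals*. Every meridian meets every diagonal, so a band has tree-width at least $m-1$.

A band is also 4-connected. After three vertices are deleted, the intact meridians and diagonals lie in one component. From any vertex, follow its meridian and its diagonal in both directions for three steps, continuing along a boundary cycle if one is reached. The four paths can be taken disjoint apart from their start, with each meeting four meridians or four diagonals. One of them survives the deletion and reaches that component.

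Form $\Omega$ from $k$ bands by joining $(i,m)$ in each band to $(i,1)$ in the next, for all $i$. The meridians extend through all bands. The graph $\Omega$ is planar and 4-connected, and has maximum degree five. Its triangles lie along the boundary cycles of the bands and are pairwise edge-disjoint.

**(4.5) Theorem.** *Every admissible, vertically 4-connected binary matroid with an $M(\Omega)$ minor is graphic.*

*Proof.* Let $M$ be a counterexample of least rank and, subject to that, of least size. Write $M(\Omega)=M/C\backslash D$ with $C$ independent and $D$ coindependent.

Suppose there is $e\in D$. Apply Lemma (2.5) to $M\backslash e$ and $N=M(\Omega)$. By the choice of $M$, the torso is graphic. Its graph is 4-connected and, by Whitney's theorem, has an $\Omega$ minor. Lemma (4.3) shows that $M$ is graphic, a contradiction.

Hence $D=\varnothing$ and $C\ne\varnothing$. There are sets $O_c\subseteq E(\Omega)$, for $c\in C$, such that the cycles of $M$ are the sets

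$$Z\cup\{c\in C\mid |Z\cap O_c|\text{ is odd}\},\qquad Z\text{ a cycle of }M(\Omega).$$

Put $M_c=M/(C\setminus\{c\})$. Its cocircuits are cocircuits of $M$, so they have at least four elements.

*Claim 1: some $M_c$ is vertically 4-connected.* Let $(X,Y)$ be a split of $M_c$ of order at most two, with $c\in X$. Then $X\setminus\{c\}$ does not span $M(\Omega)$. As $\Omega$ is 4-connected, $Y$ spans $M(\Omega)$ and $X\setminus\{c\}$ has rank at most two there. Since $X$ contains a cocircuit, $X=\Delta_c\cup\{c\}$ is itself a cocircuit, where $\Delta_c$ is a triangle of $\Omega$. We may therefore take $O_c=\Delta_c$.

Suppose this happens for every $c$. The triangles $\Delta_c$ are distinct, since $M$ has no cocircuit of size two. Hence they are edge-disjoint, and each $\Delta_c\cup\{c\}$ is also a cycle of $M$. It is thus a cocircuit of rank at most three, contrary to Lemma (2.1).

Fix $c$ as in Claim 1. Call an edge set *odd* if it meets $O_c$ in an odd number of edges. Adding a cut of $\Omega$ to $O_c$ modulo two does not change $M_c$.

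*Claim 2: some band has no odd cycle.* The cycle space of a band is spanned by the circuits that use exactly one edge between each two consecutive meridians; to see this, contract the meridians. If the claim fails, choose an odd circuit $Z_j$ of this kind in band $j$, for $j=1,\dots,k$. Let $f_j$ be its edge between meridians $m-1$ and $0$. By adding a cut, we may assume that $Z_j\cap O_c=\{f_j\}$ for all $j$.

Each meridian meets each $Z_j$ in a path, and has $k-1$ segments between consecutive circuits $Z_j$. By the choice of $m$, some $k$ meridians have the same sequence of parities on these segments. Adding the cuts around suitable sets $V(Z_j)$ and around interior vertices of the segments, we make all these segments avoid $O_c$.

Now delete edges and contract edges outside $O_c$ to obtain the $k\times k$ grid, disjoint from $O_c$, together with $f_1$ joining its top corners and $f_k$ joining its bottom corners. After $c$ is deleted, every cycle contains both or neither of $f_1,f_k$. Contracting $f_1$ therefore gives $\Phi_k$, a contradiction.

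By Claim 2, the cycle matroid of a band is a restriction of $M_c$. Corollary (4.4) gives $M_c=M(G')$ for a connected graph $G'$, and $G'/c\cong\Omega$ by Whitney's theorem. All degrees in $G'$ are at least four. So contracting $c$ creates a vertex of degree at least six, which $\Omega$ does not have. ∎

*Proof of Theorem* (1.4). Geelen, Gerards, and Whittle [7] proved that the binary matroids excluding the cycle matroid of a fixed planar graph have bounded branch-width. Apply this to $\Omega$, and use Lemma (2.2) and Theorem (4.5). ∎

## 5. Composition of the Polytopes $P(\cdot)$

From now on, loops and parallel elements are retained. A *decomposition* of $M$ consists of a tree and a partition of $E$ into possibly empty sets $E_t$, one for each node $t$. Each tree edge $s$ induces a partition of $E$, whose guts we denote by $\Gamma_s$. The *torso* $M_t$ consists of $E_t$ and a copy of the nonzero vectors of $\Gamma_s$ for each edge $s$ at $t$.

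**(5.1) Lemma.** *For admissible $M$, one can find in polynomial time a decomposition with $O(|E|)$ nodes in which all guts have dimension at most two, and each torso is graphic or has no $M(\Omega)$ minor.*

*Proof.* Start with one node. While some torso $M_t$ has a split of order at most two, choose one of minimum order, say $(X,Y)$. To find it, run through $j=0,1,2$ and through all pairs of disjoint independent sets of size $j+1$. For each pair, test by matroid intersection whether a partition of order at most $j$ separates the two sets.

Each $\Gamma_s$ at $t$ is spanned by one side. Moving its vectors to that side enlarges neither span, so we may assume that no $\Gamma_s$ is divided. Replace $t$ by two adjacent nodes, and distribute $E_t$ and the edges at $t$ according to $(X,Y)$.

In any linear dependence of $E$, the terms from the branch beyond an edge $s$ sum to a vector of $\Gamma_s$. Conversely, that branch spans $\Gamma_s$. Hence the new edge has the same guts as $(X,Y)$, and the new torsos are the parts of this split. They are admissible by Lemma (2.4).

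The two parts have smaller rank than $M_t$, and their ranks sum to at most $r(M_t)+2$. By induction the process ends with $O(r(M)+1)$ nodes. All torsos are then vertically 4-connected, so Theorem (4.5) applies. ∎

Consider any decomposition. Let $\Gamma_s^*$ be the set of nonzero linear functionals on $\Gamma_s$, regarded as new elements. Encode $\sigma\in\Gamma_s$ by the set $[\sigma]=\{\varphi\in\Gamma_s^*\mid\varphi(\sigma)=1\}$. The *local matroid* $L_t$ is the binary matroid on $E_t\cup\bigcup_{s\ni t}\Gamma_s^*$ whose cycles are the sets

$$C_t\cup\bigcup_{s\ni t}[\sigma_s],\qquad C_t\subseteq E_t,\quad \sigma_s\in\Gamma_s,\quad \sum C_t+\sum_{s\ni t}\sigma_s=0.\tag{5.2}$$

The *composition* of the $L_t$ is the binary matroid on the union of their ground sets whose cycles are the sets that meet every $L_t$ in a cycle. Contracting the new elements in it gives $M$. Indeed, adding the equations (5.2) shows that $\bigcup C_t$ is a cycle of $M$. Conversely, a cycle of $M$ determines $\sigma_s$ as its sum on one side of $s$.

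The next lemma is the argument of [9, Theorem (4.2)], for guts of any dimension.

**(5.3) Lemma.** *A point $x$ lies in the cycle polytope of the composition if and only if its restriction to each $L_t$ lies in $P(L_t)$. The same holds if the $L_t$ are first replaced by binary coextensions on disjoint sets of additional elements.*

*Proof.* Necessity is clear. For sufficiency, write each restriction as the mean of a probability distribution on cycles. At either end of a tree edge $s$, the expectation of $(-1)^{\varphi(\sigma_s)}$ is $1-2x_\varphi$. By Fourier inversion, both ends induce the same distribution of $\sigma_s$. Sample a cycle at a root node. Then sample at every other node, conditionally on the value of $\sigma_s$ chosen by its parent. This gives a random cycle of the composition with mean $x$. ∎

**(5.4) Lemma.** *In the decomposition of Lemma (5.1), every $L_t$ is graphic or has branch-width bounded in terms of $k$.*

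*Proof.* For each two-dimensional $\Gamma_s$ at $t$, add to $M_t$ a triad in one new dimension whose pairwise sums are the nonzero vectors of $\Gamma_s$. Then $L_t$ is a restriction of the result. If $M_t$ is graphic, each step adds a vertex joined to a triangle, so $L_t$ is graphic. Otherwise $M_t$ has rank at least three, and each new triad is a side of a split whose parts are $M(K_4)$ and the preceding matroid. By Lemma (2.4)(b) no $M(\Omega)$ minor is created, and [7] applies. ∎

We can test whether $L_t$ is graphic, and find its graph, in polynomial time [3]. If it is not graphic, the algorithm of Oum and Seymour [16] finds a branch-decomposition of bounded width, in polynomial time of degree independent of the bound. This is a decomposition of $L_t$ with degrees at most three, at most one element per node, and guts of bounded dimension. Its local matroids therefore have boundedly many elements. We call them the *small* matroids.

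*Proof of Theorem* (1.3)(b). Replace each nongraphic $L_t$ by the composition of its small matroids, which is a coextension of $L_t$. Let $M^+$ be the composition of all the resulting matroids. It has $O(|E|)$ elements and contracts to $M$, so $P(M^+)$ projects onto $P(M)$.

By two applications of Lemma (5.3), $P(M^+)$ is described by the inequalities for the small matroids and those for the graphic $L_t$. The small matroids contribute $O(|E|)$ inequalities with boundedly many variables each.

For graphic $L_t$ we have $P(L_t)=Q(L_t)$ by Edmonds and Johnson [5]. A cocircuit $D$ of $L_t$ is a disjoint union of cocircuits of $M^+$, and an odd set $F\subseteq D$ meets one of these in an odd number of elements. So each inequality (1.2) for $L_t$ follows from those defining $Q(M^+)$. Since $P(M^+)\subseteq Q(M^+)$, the assertion follows. ∎

## 6. Optimization over $P(\cdot)$

The following reduction extends the method of [1] and [9, Theorem (6.4)].

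**(6.1) Lemma.** *Given a decomposition whose guts have dimension at most a constant $j$, the cycle problem for $M$ reduces in polynomial time to at most $2^j$ cycle problems for each $L_t$, with weights of polynomial encoding length.*

*Proof.* Root the tree. For an edge $s$ and $\sigma\in\Gamma_s$, let $f_s(\sigma)$ be the largest weight of a set of elements below $s$ with sum $\sigma$. Such a set exists by the definition of $\Gamma_s$. Fourier inversion gives

$$f_s(\sigma)=f_s(0)+\sum_{\varphi\in[\sigma]}c_\varphi,\qquad c_\varphi=-\frac{2}{|\Gamma_s|}\sum_{\tau\in\Gamma_s}(-1)^{\varphi(\tau)}f_s(\tau).$$

Process the nodes from the leaves upward. At a node $t$ with parent edge $s$, give $E_t$ its original weights, and give the elements belonging to each child edge $s'$ the weights $c_\varphi$ just defined. To compute $f_s(\sigma)$, give the elements of $[\sigma]$ weight $K$ and the other elements of $\Gamma_s^*$ weight $-K$. Here $K$ exceeds twice the sum of the absolute values of all other weights in $L_t$.

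An optimal cycle of $L_t$ then meets $\Gamma_s^*$ in $[\sigma]$. By (5.2), its weight is

$$f_s(\sigma)+K\,|[\sigma]|-\sum_{s'}f_{s'}(0).$$

One more cycle problem at the root gives the optimum for $M$, and the stored solutions give an optimal cycle. Each $f_s(\sigma)$ is a sum of original weights, so encoding lengths do not accumulate along the tree. ∎

*Proof of Theorem* (1.3)(a). Apply Lemma (6.1) to the decomposition of Lemma (5.1). For graphic $L_t$, use the matching algorithm of [5]. For any other $L_t$, apply Lemma (6.1) to its branch-decomposition, and treat the small matroids by enumeration. In every step, the dependence on $H$ is confined to a constant factor. ∎

## 7. Conclusions and Extensions

The hypothesis of Theorem (1.4) is best possible. Let $q$ consist of four vertices on a boundary cycle of a band $G$. Then $M(G,q)$ is vertically 4-connected and not graphic, and its branch-width grows with the size of the band. Drawing $G$ on a fine grid shows that it is a minor of some $\Phi_l$. By Lemma (2.2), a minor-closed class of binary matroids therefore satisfies the conclusion of Theorem (1.4) if and only if it omits $M(H)^*$ for some single-crossing graph $H$. We claim no such converse for Theorem (1.3). The constants in both theorems come from grid theorems and are very large.

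Theorem (1.3)(a) also covers optimization over the solutions of $Ax\equiv b\pmod 2$, when the matrix $A$ represents a matroid without an $M(H)^*$ minor. As in [2], one finds a particular solution and reverses the signs of the weights on its support. In coding terms, maximum likelihood decoding on a memoryless channel, with rational log-likelihood ratios as input, takes polynomial time for the binary linear codes that exclude the cut code of a fixed single-crossing graph as a minor.
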